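# Monotone Clause Elimination Above the Random k-SAT Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blocked and covered clause elimination are confluent because they are *monotone*: a clause that can be removed from a formula can be removed from every subformula containing it. We determine how effective a monotone procedure can be on random $k$-CNF formulas with independently chosen clauses, for every fixed $k\ge3$ and every fixed density above the satisfiability threshold. Whatever its running time, such a procedure removes in expectation only $O(1)$ clauses that pure literal elimination keeps, and this order is attained. We also give a polynomial-time monotone procedure which, with high probability on these formulas, outputs exactly the union of all minimal unsatisfiable subformulas.

## 1 Introduction

Clause elimination is a standard part of SAT preprocessing. Its development has produced a chain of increasingly effective procedures, from pure literal elimination (PL) through blocked clause elimination (BCE) [2] to the covered clause elimination (CCE) of Heule, Järvisalo, and Biere [1]. They derive the confluence of CCE from the fact that a covered clause remains covered when other clauses are removed [1, Lemma 5]. We ask how far the chain can be continued while this property is retained.

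**Definition 1.** *A* redundancy property *is a set of pairs $(F,C)$, with $C\in F$, such that $F$ and $F\setminus\{C\}$ are satisfiability-equivalent. It is* monotone *if, along with $(F,C)$, it contains $(G,C)$ whenever $C\in G\subseteq F$. A* monotone procedure *removes clauses having a given monotone redundancy property until fixpoint.*

Every monotone procedure is confluent. Examples are PL, BCE, CCE, set-blocked clause elimination [3], and the removal of all clauses satisfied by an autarky [5]. The most effective one outputs the union $U(F)$ of all minimal unsatisfiable subformulas (MUSes) of $F$. Deciding membership in $U(F)$ is $\Sigma_2^p$-complete [6].

We determine $U(F)$ for random $k$-CNF formulas with independent clauses, for fixed $k\ge3$ and any fixed density above the satisfiability threshold. The entire hierarchy

$$U(F)\subseteq \mathrm{CCE}(F)\subseteq \mathrm{BCE}(F)\subseteq \mathrm{PL}(F)$$

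spans only $\Theta(1)$ clauses in expectation, as the number of variables grows (Theorems 2 and 3). For $k=3$, an expected fraction of more than 98% of all clauses lies in a MUS at every such density. Moreover, a local rule finds the exceptional clauses, so that with high probability a polynomial-time procedure outputs exactly $U(F)$ (Theorem 4).

The output of PL on random formulas is well understood [8, 9, 10], and gives an upper bound on $U(F)$. In the other direction, Chvátal and Szemerédi showed that a MUS has linear size [7]. We know of no earlier result that closes this gap.

To place a clause in a MUS, one needs a satisfiable subformula that forces all its literals to be false. Krivelevich, Sudakov, and Vilenchik found satisfiable subformulas forcing most variables at sufficiently large densities [11]. Achlioptas and Ricci-Tersenghi found variables frozen within solution clusters for $k\ge9$ [12]. Our main step, Theorem 1, supplies enough forced literals for every $k\ge3$ and arbitrarily close above the threshold.

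### 1.1 Monotone Procedures

A literal is *pure* in $F$ if it occurs in $F$ and its complement does not. The output $\mathrm{PL}(F)$ is the largest subformula without pure literals. The following observation is known [4].

**Lemma 1.** *Every monotone procedure $\Pi$ satisfies $U(F)\subseteq\Pi(F)$, and one monotone procedure has equality for all $F$.*

*Proof.* Suppose that $C$ is the first clause removed from a MUS $M$. By monotonicity $C$ is redundant in $M$, which contradicts minimality. Conversely, belonging to no MUS is a monotone redundancy property. □

We write $F-W$ for the clauses of $F$ with no variable in $W$. The *backbone* of a satisfiable formula is the set of literals it implies. Likewise, the backbone of a nonempty set of assignments consists of the literals true in all its members.

### 1.2 Random Formulas

Fix $k\ge3$. A *random $j$-clause* is uniformly distributed among the clauses on $j$ distinct variables. Let random $k$-clauses over $v_1,\dots,v_n$ arrive at the points of a Poisson process of rate one, and let $F(t)$ be the set of those that have arrived by time $t$. The random formula of *density* $\alpha$ is $F(\alpha n)$. It contains each possible clause independently with the same probability.

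An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Let $\alpha_k$ be the infimum of the densities at which the formula is unsatisfiable w.h.p. The formula is now known to be satisfiable w.h.p. below $\alpha_k$ [13, 14], although our proofs do not use this.

**Throughout, $\alpha>\alpha_k$ is fixed.** Constants may depend on $k$ and $\alpha$. The number of arrivals by time $\alpha n$ that contain a given literal has the Poisson distribution $\mathrm{Po}(d)$, where $d=k\alpha/2$. Put

$$f(y)=1-\exp(-dy^{k-1}),$$

let $f^r$ be its $r$th iterate, and let $x_*$ be its largest fixed point in $[0,1]$.

## 2 Subformulas with Large Backbones

### 2.1 Distance from Satisfiability

Let $\varphi(G)$ be the least size of a set $W$ for which $G-W$ is satisfiable. The next lemma and its method come from the recent work on the satisfiability conjecture, in particular [15, 16]. The replacement of short clauses by longer ones goes back to Friedgut [17]. We include a proof for our model.

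**Lemma 2.** *For every $\alpha>\alpha_k$ there is $\delta>0$ such that $\varphi(F(\alpha n))\ge\delta n$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $\tau_r$ and $\tau_r^v$ be the first times at which $\varphi(F(t))>r$ and $\varphi(F(t)-\{v\})>r$, respectively, both capped at $\alpha n$. We first show that, uniformly in $r$ and $2\le s\le\alpha n$,

$$\Pr[\tau_r^v-\tau_r>s]=O(s^{-6/5}).\tag{1}$$

A *candidate* is a partial assignment to the variables other than $v$ that leaves at most $r$ of them unassigned. A list of clauses *kills* a family of candidates if each member assigns false to all literals of some listed clause. Let $\mathcal U(t)$ consist of the candidates that falsify no clause of $F(t)-\{v\}$ in this sense. It is nonempty exactly when $\varphi(F(t)-\{v\})\le r$. Let $q(\mathcal U)$ be the probability that $\mathrm{Po}(d)$ random $(k-1)$-clauses avoiding $v$ kill $\mathcal U$. Put $z=s^{-3/5}$, and let $\rho$ be the first time at which $q(\mathcal U(t))>z$, capped at $\alpha n$.

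Suppose that $\tau_r<\rho$, and let $\mathcal U^*$ be the family just before time $\rho$. For each literal of $v$, take the arrivals by time $\alpha n$ that contain it, and delete it from them. Each of these two lists kills $\mathcal U(\tau_r)$, and hence $\mathcal U^*$. The lists are independent of each other and of the arrivals avoiding $v$. Thus $\Pr[\tau_r<\rho]\le z^2=s^{-6/5}$.

It remains to bound the lifetime of a family $\mathcal U$ with $q(\mathcal U)>z$. Consider any nonempty family, and suppose that $b$ literals are false in all its members. A random $j$-clause kills it with probability $p_j=2^{-j}\binom bj/\binom{n-1}j$. Let $1\le g\le n$. If $b\ge k+4n/g$, then $gp_k\ge2p_{k-1}$, so $g$ random $k$-clauses kill it with probability at least $1-e^{-2p_{k-1}}\ge p_{k-1}$. Otherwise $p_{k-1}=O(g^{-2})$.

Apply this to the survivors of all but one clause of a list. It shows that replacing one random $(k-1)$-clause by $g$ random $k$-clauses lowers the killing probability by at most $O(g^{-2})$. For a suitable $g=\Theta(z^{-1/2})$, a block of $g\cdot\mathrm{Po}(d)$ random $k$-clauses therefore kills $\mathcal U$ with probability at least $z/2$. By Wald's identity its expected lifetime is $O(g/z)=O(s^{9/10})$. Markov's inequality, applied to disjoint time intervals, shows that it survives for time $s$ with probability $O(\exp(-\Omega(s^{1/10})))$. This proves (1).

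By (1), $\mathbb E(\tau_r^v-\tau_r)^{11/10}=O(1)$. If $\tau_{r+1}>\tau_r$, take a smallest deletion set just before time $\tau_{r+1}$. Each of its $r+1$ variables has $\tau_r^v\ge\tau_{r+1}$. Hence

$$(r+1)(\tau_{r+1}-\tau_r)^{11/10}\le\sum_v(\tau_r^v-\tau_r)^{11/10}.$$

Jensen's inequality gives $\mathbb E(\tau_{r+1}-\tau_r)=O((n/(r+1))^{10/11})$. Summing, $\mathbb E(\tau_{\lceil2\delta n\rceil}-\tau_0)=O(\delta^{1/11}n)$. Since $\tau_0\le\alpha'n$ w.h.p. for some $\alpha'<\alpha$, a small $\delta$ gives $\varphi(F(\alpha n))>2\delta n$ with probability at least $1/2$.

Finally, group the clauses by their highest variable. The groups are independent, and changing one changes $\varphi$ by at most one. The bounded differences inequality completes the proof. □

### 2.2 Greedy Subformulas

Given a sequence of clauses, keep each clause if it is jointly satisfiable with those kept before it. This is the process studied in [11]. We call the models of the kept clauses the *greedy solutions*. They are exactly the assignments whose vector of truth values on the sequence is lexicographically largest.

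A rejected clause is falsified by the backbone. Deleting the backbone variables therefore leaves only kept clauses. Consequently, **the greedy backbone of $G$ has at least $\varphi(G)$ literals.**

We compare formulas that differ by one variable, as in the cavity method [18].

**Lemma 3.** *Let $l$ be a literal of the variable $v$. Suppose that a greedy solution of $G-\{v\}$ satisfies $C\setminus\{l\}$ for every $C\in G$ containing $l$. Then $l$ is not in the greedy backbone of $G$.*

*Proof.* Extend this solution by making $l$ false. It satisfies every clause involving $v$, and is lexicographically optimal on the other clauses. It is therefore a greedy solution of $G$. □

Let $G_i(t)$ consist of the clauses of $F(t)$ over $v_1,\dots,v_i$, in order of arrival. Let $X_i(t)$ be the size of its greedy backbone divided by $2i$. This is nondecreasing in $t$. The next lemma, in the spirit of pinning arguments [19], shows that a few random clauses can conflict jointly only when the backbone is about to grow.

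**Lemma 4.** *Fix $d',\delta',\varepsilon>0$, and let $n/2\le i\le n$ with $n$ large. Condition on the arrivals in $G_i(t)$. Let $Q_i(t)$ be the probability that no greedy solution of $G_i(t)$ satisfies an independent list of $\mathrm{Po}(d')$ random $(k-1)$-clauses over $v_1,\dots,v_i$. There is a constant $c$ such that, whenever $X_i(t)\ge\delta'$,*

$$Q_i(t)\le1-e^{-d'X_i(t)^{k-1}}+\varepsilon+c\,\mathbb E[X_i(t+1)-X_i(t)\mid G_i(t)].$$

*Proof.* Write $B$ for the backbone and $X=X_i(t)$. Choose $J$ with $\Pr[\mathrm{Po}(d')>J]\le\varepsilon$. Take the list to be an initial segment of independent random clauses $D_1,D_2,\dots$. Let $X'$ be the normalized backbone size after continuing greedily with $D_1,\dots,D_J$.

The probability that $B$ falsifies a listed clause is at most $1-e^{-d'X^{k-1}}$. Suppose that this does not happen, that the list has length at most $J$, and that no greedy solution satisfies it. Then some $D_h$ with $h\le J$ is rejected. It contains the complement of a literal that entered the backbone through $D_1,\dots,D_{h-1}$. By independence of $D_h$, this event has probability at most $Jk\,\mathbb E(X'-X)$.

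Now generate the next $J$ arrivals in $G_i$ as $D_h\vee l_h$, where $l_h$ is uniform over the literals on variables outside $D_h$. Given the $D_h$, the backbone $B$ falsifies all the $l_h$ with probability at least $(\delta'/2)^J$. Independently, all $J$ clauses arrive by time $t+1$ with probability bounded away from zero. When both events occur, $X_i(t+1)\ge X'$. Thus $\mathbb E(X'-X)$ is at most a constant times the expected growth of $X_i$. □

**Theorem 1.** *Let $k\ge3$ and $\alpha>\alpha_k$. There are $\gamma>0$ and $x_0>0$ with $f(x_0)>x_0$ such that, for each set $W$ of at most $\gamma n$ variables, with probability $1-e^{-\Omega(n)}$ the formula $F(\alpha n)-W$ has a satisfiable subformula with at least $2x_0n$ backbone literals.*

*Proof.* Choose $\alpha_k<\alpha_0<\alpha_1<\alpha$. Take $\delta\le 1$ from Lemma 2 at density $\alpha_0$, and let $d_1,f_1$ be the versions of $d,f$ at density $\alpha_1$. Let $\xi\le1$ be largest such that $f_1(y)<y$ on $(0,\xi)$. It is positive because $f_1(y)=O(y^2)$.

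We prove the assertion about backbones for every $x_0<\xi$. This suffices. Indeed, a backbone has at most $n$ literals, so $\xi\le1/2$. Then $f(\xi)>f_1(\xi)=\xi$, and any $x_0$ close enough to $\xi$ has $f(x_0)>x_0$.

Fix $x_0<x_1<\xi$, and choose $\theta<1$ with $f_1(y)\le\theta y$ on $[0,x_1]$. Take $0<\gamma\le\delta/4$ with $x_0/(1-2\gamma)\le x_1$. We consider

$$(1-2\gamma)n\le i\le(1-\gamma)n,\qquad\alpha_0n\le t\le\alpha_1n.$$

Except with probability $\beta=e^{-\Omega(n)}$, we have $\varphi(G_i(t))\ge\delta n/2$, and hence $X_i(t)\ge\delta':=\delta/4$.

Let $A_i(t)$ be the event that no satisfiable subformula of $G_i(t)$ has $2x_0n$ or more backbone literals. **These events decrease in both $i$ and $t$.** On $A_i(t)$ we have $X_i(t)\le x_1$. Put

$$P_i(t)=\Pr[A_i(t)],\qquad a_i(t)=\mathbb E[X_i(t)\mathbf1_{A_i(t)}].$$

By symmetry, $a_{i+1}(t)$ is the probability that $A_{i+1}(t)$ holds and the literal $v_{i+1}$ is in the greedy backbone. The arrivals containing this literal are independent of $G_i(t)$, and their number is Poisson with mean at most $d_1$. Lemmas 3 and 4, with $d'=d_1$, give

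$$\begin{aligned}a_{i+1}(t)&\le\mathbb E[Q_i(t)\mathbf1_{A_i(t)}]\\&\le\theta a_i(t)+\varepsilon P_i(t)+c\,\mathbb E[(X_i(t+1)-X_i(t))\mathbf1_{A_i(t)}]+\beta.\end{aligned}$$

Let $\bar a_i$ be the average of $a_i(t)$ over $[s,s+L]$, where $L=c/\varepsilon$. On this interval $A_i(t)\subseteq A_i(s)$, and the integral of $X_i(t+1)-X_i(t)$ is at most one. Hence

$$\bar a_{i+1}\le\theta\bar a_i+2\varepsilon P_i(s)+\beta.$$

Choose $\varepsilon$ and an integer $m$ with $\theta^m+2\varepsilon/(1-\theta)\le\delta'/2$. Since $\bar a_i\le P_i(s)$, iterating $m$ times yields

$$\delta'\bigl(P_{i+m}(s+L)-\beta\bigr)\le\bar a_{i+m}\le\tfrac12\delta'P_i(s)+m\beta.$$

Thus $P_{i+m}(s+L)\le P_i(s)/2+O(\beta)$. As $m$ and $L$ are constants, this can be applied $\Omega(n)$ times within our range. It follows that $P_i(\alpha n)=e^{-\Omega(n)}$ for all $i\ge(1-\gamma)n$. By symmetry, the identity of the deleted variables is irrelevant. □

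## 3 Support Forests

Fix $x<x_0$ with $f(x)>x$. For $0<y<1$, the inequality $f(y)>y$ is equivalent to

$$d>g(y):=\frac{-\ln(1-y)}{y^{k-1}}=\sum_{j\ge1}\frac{y^{j-k+1}}j.$$

The function $g$ is strictly convex and tends to infinity at both ends of $(0,1)$. Hence $f(y)>y$ on $[x,x_*)$, $f(y)<y$ on $(x_*,1]$, and $g'(x_*)>0$. The last inequality is equivalent to $f'(x_*)<1$. Consequently

$$f^r(x)\uparrow x_*,\qquad f^r(1)\downarrow x_*,\qquad(f^r)'(x)\to0.\tag{2}$$

We use And-Or trees as in [9]. In a *support forest*, each node is either a *leaf* or *open*. An open node has zero or more *branches*, each consisting of $k-1$ children. Given truth values for the leaves, an open node is true if some branch has only true children. A node is *dead* if it is false even when all leaves are true.

Let $|T|$ be the number of nodes of a forest $T$. Let $V_y(T)$ be the probability that all roots are true when the leaves are independently true with probability $y$, and put

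$$\mathrm{gap}(T)=V_1(T)-V_x(T).$$

In the *random* forest, opening a leaf gives it $\mathrm{Po}(d)$ branches of new leaves. Averaging over this choice replaces the probability $y$ at that leaf by $f(y)$. Since $f(1)\le1$ and $f(x)\ge x$, **opening a leaf never increases the expected gap.**

Let $T^h$ arise from one root by opening all nodes of depth less than $h$. Then $\mathbb EV_y(T^h)=f^h(y)$.

**Lemma 5.** *For every $0<\varepsilon<x_*-x$ there are $h_0,r\ge1$ such that, for all $j\ge0$ and $h=h_0+jr$,*

$$\Pr[V_x(T^h)\ge1-e^{-2^j}]\ge x_*-\varepsilon,\qquad\Pr[V_1(T^h)=1]\le x_*+\varepsilon.$$

*Proof.* The second inequality holds for large $h_0$ by (2). Choose $r$ with $f^r(x)-x(f^r)'(x)\ge x_*-\varepsilon/2$. Choose $D\ge1$ so that $T^r$ has more than $D$ leaves with probability at most $\varepsilon/2$. Call $T^{h_0+jr}$ *good* if $1-V_x\le D^{-2}e^{-2^j}$. We show by induction that it is good with probability at least $x_*-\varepsilon$.

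For $j=0$ and large $h_0$, this follows from Markov's inequality, since $\mathbb E\,\mathrm{gap}(T^h)\to0$ and $\Pr[V_1(T^h)=1]\ge x_*$.

For the step, mark the nodes of depth $r$ whose subtrees are good, and independently discard marks so that each node is marked with probability exactly $x$. Evaluate $T^r$ with precisely the marked leaves true. By Russo's formula, the expected number of marks whose individual removal changes the root is $x(f^r)'(x)$. Thus, with probability at least $x_*-\varepsilon$, there are at most $D$ marks, the root is true, and it stays true after any one mark is removed. In that case the root of the whole tree can be false only if two marked nodes are false. This has probability at most $D^2(D^{-2}e^{-2^j})^2=D^{-2}e^{-2^{j+1}}$. □

The full trees $T^h$ are too large for an error bound of order $1/n$. We therefore open leaves selectively.

**Lemma 6.** *There is an adaptive rule that starts with $k$ roots and opens at most one leaf per step, such that its forest $T_s$ after $s$ steps satisfies $\mathbb E\,\mathrm{gap}(T_s)=O(s^{-a})$ for every $a>0$. In particular,*

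$$\sum_{s\ge0}\mathbb E\bigl[|T_s|\,\mathrm{gap}(T_s)\bigr]<\infty.$$

*Proof.* Regard the fully opened random forest as sampled in advance. Take a small $\varepsilon$, specified below. We describe *stage* $j\ge1$ for one root, with $h=h_0+jr$ as in Lemma 5.

The *window* of a node is the copy of $T^h$ rooted there. Call the node *positive* if its window has $V_x\ge1-e^{-2^j}$, *negative* if its window has $V_1=0$, and *unsettled* otherwise. A node is unsettled with probability at most $2\varepsilon$.

Open the window of the root, and activate the root if it is unsettled. For each active node, open the windows of its children. Unless one of its branches has only positive children, activate the unsettled children in all its branches that have no negative child.

Suppose that this terminates. By induction from the bottom, each active node is either dead, or true whenever all positive children of active nodes are true. So the gap is at most $e^{-2^j}$ times the number of opened windows.

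To count active nodes, define a *pattern* at a node $u$ recursively as one of the following:

- the node $u$ alone, provided it is unsettled;
- $u$ together with patterns at two or more children;
- $u$ together with a pattern at exactly one child, provided no other child in that branch is negative and no other branch has only positive children.

Every finite rooted subtree of active nodes is a pattern. Fix $z>1$ with $zf'(x_*)<1$. Let $H_p$ be the expected sum of $z^{\text{number of nodes}}$ over the patterns at the root with at most $p$ levels. Then $H_0=0$. By independence of the subtrees, as long as $H_p\le1$,

$$H_{p+1}\le z(2\varepsilon+\lambda H_p+cH_p^2),$$

where $c=\mathbb E\,2^{(k-1)\mathrm{Po}(d)}$ and

$$\lambda=d(k-1)(x_*+\varepsilon)^{k-2}e^{-d(x_*-\varepsilon)^{k-1}}.$$

As $\varepsilon\to0$ we have $\lambda\to f'(x_*)$. Choosing first $\eta\le1$ and then $\varepsilon$ small gives $z(2\varepsilon+\lambda\eta+c\eta^2)\le\eta$. Hence $H_p\le1$ for all $p$, and there are $m$ or more active nodes with probability at most $z^{-m}$.

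Cut the stage off after $s_j=2^{j(h+2)}=2^{O(j^2)}$ openings. It finishes with at most $2^{2j}$ windows unless there are at least $2^j$ active nodes or one of these openings produces more than $2^j$ children. These exceptions have probability $e^{-\Omega(2^j)}$. The expected gap of the stage is therefore $e^{-\Omega(2^j)}$ for large $j$. For $k$ roots it is at most $k$ times as large.

The rule runs stages $1,2,\dots$ at all roots, giving stage $j$ exactly $ks_j$ steps. It idles when a requested node is already open or the stage has finished. Once stage $j$ is complete, $T_s$ could also be obtained by running that stage first and then opening further leaves adaptively. So its expected gap is $e^{-\Omega(2^j)}$. Stage $j+1$ ends within $2^{O(j^2)}$ steps, which proves the first claim. The second follows by Cauchy–Schwarz, since $\mathbb E|T_s|^2=O((s+1)^2)$. □

## 4 Effectiveness of Monotone Procedures

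Write $F=F(\alpha n)$. Fix a $k$-clause $C$ and put $F^+=F\cup\{C\}$. This has the distribution of $F$ conditioned on containing $C$. By symmetry, each expected clause count below equals $(1+o(1))\alpha n$ times the corresponding probability for $C$ in $F^+$.

We build a support forest whose nodes are literals. Its roots are the complements of the literals of $C$. To open $l$, reveal all arrivals containing $l$. Each gives a branch, whose children are the complements of its other literals. A *collision* occurs if the variables of these children are not all distinct and new. Before the first collision, all nodes have distinct variables, and every clause of $F^+$ containing an open literal is one of its branches.

**Lemma 7.** *Let $T$ be a forest obtained without collisions.*

1. *If a root is dead, then $C\notin\mathrm{PL}(F^+)$.*
2. *Let $S_0\subseteq F$ be satisfiable and avoid the variables of open nodes. If making the leaves implied by $S_0$ true, and the other leaves false, makes all roots true, then $C\in U(F^+)$.*

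*Proof.* (1) We show by induction that neither a dead literal $l$ nor its complement occurs in $\mathrm{PL}(F^+)$. Every clause containing $l$ contains the complement of a dead child, so $l$ does not occur. Then $\bar l$ cannot occur, as it would be pure.

(2) For each true open node, add to $S_0$ the clause of one branch with only true children. The result $S$ is satisfiable: extend a model of $S_0$ by making all open literals true. By induction, $S$ implies every true node. Thus $S\cup\{C\}$ is unsatisfiable, and each of its MUSes contains $C$. □

**Lemma 8.** *Condition on an exploration that has inspected only clauses with a variable in $W$. Let $\Lambda$ be a set of literals on distinct variables outside $W$, where $W$ and $\Lambda$ are determined by the exploration and have size at most $n^{2/3}$. Up to an event of probability $e^{-\Omega(n)}$, one can choose a satisfiable $S_0\subseteq F-W$ so that the set of literals of $\Lambda$ it implies stochastically dominates a subset containing each literal independently with probability $x$.*

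*Proof.* The conditioning does not affect $F-W$. Put $b=\lceil2x_0n\rceil$. Choose $B$ uniformly among the $b$-element sets of literals implied by some satisfiable subformula of $F-W$. Such sets exist with the stated probability by Theorem 1. The distribution of $F-W$ is invariant under permuting and negating variables, so $B$, given that it exists, is a uniform consistent $b$-element set. Expose its intersection with the variables of $\Lambda$ one at a time. Each literal of $\Lambda$ belongs to $B$ with conditional probability at least $(b-n^{2/3})/(2n)\ge x$. □

### 4.1 Pure Literal Elimination

**Theorem 2.** *For $k\ge3$ and $\alpha>\alpha_k$,*

$$\mathbb E|\mathrm{PL}(F)\setminus U(F)|=O(1),\qquad\mathbb E|U(F)|=(\alpha x_*^k+o(1))n.$$

*In particular, a constant depending only on $k$ and $\alpha$ bounds $\mathbb E|\mathrm{PL}(F)\setminus\Pi(F)|$ for all monotone procedures $\Pi$.*

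*Proof.* Call $C$ *exceptional* if it belongs to $\mathrm{PL}(F^+)\setminus U(F^+)$. Explore by the rule of Lemma 6, stopping at the first collision or after $m=\lfloor\sqrt n\rfloor$ steps. More than $n^{2/3}$ variables are seen with probability $o(1/n)$, and we discard this event.

An opening reveals a Poisson number of clauses with mean $d-O(m/n)$, because clauses containing earlier open literals have already been inspected. Any collision-free sequence of branch counts therefore has probability at most $e^{O(m^2/n)}=O(1)$ times its probability in the random forest. If an opening of $T$ reveals $J$ clauses, it causes a collision with probability

$$O\bigl(J(|T|+J)/n\bigr).\tag{3}$$

Averaged over $J$, this is $O(|T|/n)$.

Suppose that there is no collision. If $V_1(T_m)=0$, then $C$ is not exceptional by Lemma 7(1). Otherwise Lemmas 7(2) and 8 show that it is exceptional with conditional probability at most $1-V_x(T_m)+e^{-\Omega(n)}$. In both cases the bound is $\mathrm{gap}(T_m)+e^{-\Omega(n)}$.

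Suppose instead that the first collision occurs when the leaf $l$ of $T_s$ is opened. Apply the same argument to $T_s$, adding the variable of $l$ to $W$ and treating $l$ as false. Conditioning one leaf to be false multiplies the failure probability by at most $1/(1-x)$. So the bound is now $\mathrm{gap}(T_s)/(1-x)+e^{-\Omega(n)}$.

Combining these bounds, with expectations taken in the random forest, gives

$$\Pr[C\text{ is exceptional}]\le O(1/n)\sum_{s<m}\mathbb E[|T_s|\,\mathrm{gap}(T_s)]+O(\mathbb E\,\mathrm{gap}(T_m))+o(1/n).\tag{4}$$

By Lemma 6 this is $O(1/n)$, which proves the first formula. Lemma 1 gives the statement about $\Pi$.

For the second formula, open all nodes to a fixed depth $r$. W.h.p. there is no collision, and the forest converges in distribution to $k$ independent copies of $T^r$. Lemmas 7 and 8 give

$$f^r(x)^k-o(1)\le\Pr[C\in U(F^+)]\le\Pr[C\in\mathrm{PL}(F^+)]\le f^r(1)^k+o(1).$$

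Now use (2). □

For $k=3$ we have $\alpha_3\ge3.52$ [20]. At that density $f(0.994)>0.994$, so $x_*^3>0.98$ for all $\alpha>\alpha_3$.

### 4.2 Blocked and Covered Clause Elimination

Recall that $l\in C$ *blocks* $C$ if every resolvent of $C$ on $l$ is a tautology. Blocked clauses already show that the first bound of Theorem 2 has the right order.

**Theorem 3.** *For $k\ge3$ and $\alpha>\alpha_k$, both $\mathbb E|\mathrm{PL}(F)\setminus\mathrm{BCE}(F)|$ and $\mathbb E|\mathrm{PL}(F)\setminus\mathrm{CCE}(F)|$ are $\Theta(1)$.*

*Proof.* By Theorem 2 and $\mathrm{CCE}(F)\subseteq\mathrm{BCE}(F)$ [1], it suffices to prove the lower bound for BCE. Choose distinct $l,a\in C$. With probability $\Theta(1/n)$, exactly one arrival $D$ contains $\bar l$, it also contains $\bar a$, and it shares no further variable with $C$. Then $l$ blocks $C$.

Let $\Lambda$ consist of the complements of the other $2k-4$ literals of $C$ and $D$. By Lemma 8, with conditional probability at least $x^{2k-4}-o(1)$ some satisfiable $S\subseteq F$ implies $\Lambda$. Take $S$ minimal. Every literal of $\Lambda$ occurs in $S$. No literal outside $\Lambda$ is pure in $S$, since its clauses could otherwise be dropped. Hence $S\cup\{C,D\}$ has no pure literal, and $C\in\mathrm{PL}(F^+)$. □

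### 4.3 Repairable Clause Elimination

**Definition 2.** *A clause $C\in G$ is $w$-repairable if there is a set $W$ of variables, meeting at most $w$ clauses of $G$, such that every assignment falsifying $C$ can be changed on $W$ to satisfy $C$ and all clauses of $G$ that it satisfied before.*

This is a monotone redundancy property. For an input over $n$ variables, *repairable clause elimination* (RCE) fixes $w=\lceil\ln\ln n\rceil$ and removes, until fixpoint, clauses that are $w$-repairable or contain a pure literal.

**Lemma 9.** *For fixed $k$, RCE runs in polynomial time on $k$-CNF formulas.*

*Proof.* Keep only the variables of $W$ that are linked to $C$ by a chain of clauses sharing variables of $W$. Restricting each repair to them preserves its validity. Such a set can be built one variable at a time, each chosen from the at most $kw$ variables of $C$ and of the clauses already met. There are $(kw)^{O(kw)}=n^{o(1)}$ candidates, and each is tested by trying at most $4^{kw}$ pairs of assignments. □

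**Theorem 4.** *For $k\ge3$ and $\alpha>\alpha_k$, w.h.p. $\mathrm{RCE}(F)=U(F)$. Thus w.h.p. $\mathrm{RCE}(F)\subseteq\Pi(F)$ simultaneously for all monotone procedures $\Pi$.*

*Proof.* We have $U(F)\subseteq\mathrm{RCE}(F)\subseteq\mathrm{PL}(F)$, and RCE removes every clause that is $w$-repairable in $F$. It suffices to show that $C$ is exceptional and not $w$-repairable in $F^+$ with probability $o(1/n)$.

Fix $\varepsilon>0$. The series in (4) converges, and the other terms there are $o(1/n)$. By this and (3), at a cost of $\varepsilon/n$ we may restrict attention to explorations that collide within $s_0$ steps and see at most $M$ variables, for suitable constants $s_0,M$. These explorations have total probability $O(1/n)$. Condition on any one of them. We show that, with conditional probability $1-o(1)$, either $C\in U(F^+)$ or $C$ is $w$-repairable.

Let $H$ be the set of revealed clauses, and let $Y$ be the set of variables of $H\cup\{C\}$. Start a new forest with all $2|Y|$ literals over $Y$ as roots. Open it to a fixed depth $r\ge1$, using only arrivals not yet revealed. W.h.p. there is no further collision. Roots that were opened earlier have no branches, and the other trees converge in distribution to independent copies of $T^r$.

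Let $W$ be the set of variables of open nodes. Since $w\to\infty$, w.h.p. it meets at most $w$ clauses. Choose $S_0\subseteq F-W$ by Lemma 8. Except with probability at most

$$2M\bigl(f^r(1)-f^r(x)\bigr)+o(1),\tag{5}$$

every root that is not dead becomes true when the leaves implied by $S_0$ are true. Assume this, and suppose that $C\notin U(F^+)$.

Let $\sigma$ be any assignment falsifying $C$. Let $H_\sigma$ be the clauses of $H$ that it satisfies, and let $R$ be the roots that are true under $\sigma$ and not dead. Add to $S_0\cup H_\sigma$ the branch clauses that force $R$, chosen in the trees of $R$ as in Lemma 7(2). The result implies $R$. It is satisfiable, by using $\sigma$ on $Y$, making the other open literals true, and using a model of $S_0$ elsewhere. Since $C\notin U(F^+)$, it stays satisfiable when $C$ is added. So some assignment $\tau$ to $Y$ satisfies $H_\sigma$, $R$, and $C$.

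Change $\sigma$ to $\tau$ on $Y$. Every root made false by this change is dead. In the trees of these roots, make all dead literals false as well. Only variables of $W$ are changed, and $C$ is now satisfied. A previously satisfied clause that loses a true literal either belongs to $H_\sigma$ or is a branch of one of these dead nodes. In the first case $\tau$ satisfies it. In the second it contains the complement of a dead child, which is now true. Hence $C$ is $w$-repairable.

By (2), the bound (5) is arbitrarily small for large $r$. Since $\varepsilon$ was arbitrary, the theorem follows. □

## 5 Discussion and Conclusions

For random $k$-CNF formulas at a fixed density above the threshold, the hierarchy of monotone procedures has a simple top. Pure literal elimination comes within a bounded expected number of clauses of it, and one local rule reaches it w.h.p. The same bound applies to the lean kernel, which remains after all autarkies have been used, since it lies between $U(F)$ and $\mathrm{PL}(F)$. The gains of CCE over BCE reported in [1] thus reflect structure that these random formulas lack.

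The results have limits. RCE never removes a clause of $U(F)$, but it does not certify that its output equals $U(F)$. Our constants depend on $k$ and $\alpha$, and the proofs say nothing about densities tending to $\alpha_k$. The hidden variant of CCE is included, because it coincides with CCE in the absence of binary clauses. The asymmetric variant is not included, because it is not monotone and can destroy MUSes. Finally, $U(F)$ is empty for satisfiable formulas, so below the threshold only the running time limits a monotone procedure.
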